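# The Memory Cost of Rewarding Fast Circulation for Generalized Büchi Specifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** A specification that requires $n$ accepting sets to be visited infinitely often can be turned into a reward by an automaton with $n$ states, which prescribes an order of visits, or by one with $2^n-1$ states, which records the visited sets. We determine what the extra memory is worth. Call a reward *$k$-efficient* if, in every Markov decision process (MDP) and for discount factors close to one, its optimal policies circulate among the accepting sets at no less than $1/k$ of the best rate. We prove that $\Theta(n/k+\log n)$ bits are necessary and sufficient for $k$-efficiency, and that exactly $2^n-1$ states are needed for $k=1$. The lower bound covers every finite machine that reads labels and is composed with the MDP, with arbitrary real rewards, random transitions, guesses, and transition-dependent discounts. Thus every such construction of polynomial size loses a factor $\Omega(n/\log n)$. It does so on MDPs of polynomial size in which a memoryless policy is fast.

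**Index Terms:** Reinforcement learning, linear temporal logic, generalized Büchi automata, reward machines, lower bounds.

## I. Introduction

Reinforcement learning (RL) optimizes a reward in an unknown Markov decision process (MDP) [1]. To apply it to a linear temporal logic (LTL) specification, one translates the formula into an automaton, attaches rewards to the automaton, and learns on its product with the MDP [2]–[5]. The resulting device is a reward machine [6]. It is built without knowledge of the dynamics, and its size multiplies the state space of the learning problem.

Translations of LTL naturally produce limit-deterministic generalized Büchi automata (LDGBAs), which have several accepting sets [7]. The usual reduction of $n$ accepting sets to one waits for them in a fixed order. It multiplies the size by only $n$, but it ignores visits made out of turn. Oura, Sakakibara, and Ushio [8] proposed to record the visited sets in a memory vector, so that rewards are denser and optimal circulations among the sets can be learned. They observed that this costs a further factor of about $(2^n-1)/n$. Is that cost inherent? One might hope to avoid it by shaping, by a random order, by letting the agent choose the order, or by random checks with large penalties.

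Earlier work does not settle this question. Impossibility results [9] and constructions [10] for translating specifications into rewards concern the satisfaction probability, which ignores speed. Skalse et al. [11] study when one Markovian reward is a safe proxy for another. Exponential memory can be necessary for visiting several sets in games [12] and in MDPs [13], but those bounds concern the memory of a policy. For related finite-horizon coverage objectives with a known model, compact policies achieve a logarithmic approximation [14].

In this letter, we determine the trade-off between the memory of the reward and the speed of the policies it selects. The least number of states $m(n,k)$ that guarantees circulation within a factor $k$ of the optimum satisfies
$$\max\{n,\,2^{cn/k}\}\le m(n,k)\le k\,(2^{\lceil n/k\rceil}-1)$$
for an absolute constant $c>0$. Moreover, $m(n,1)=2^n-1$, so the memory vector of [8] has the smallest possible size.

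The main contribution is the lower bound for $k>1$. For an automaton that must certify each tour, such a bound follows from a standard communication argument. A reward machine, however, need not certify anything. It only has to make fast behavior slightly more attractive than slow behavior, and it may attach arbitrarily large rewards to arbitrarily rare events. We show that a slow agent can nevertheless collect at least as much as a fast one.

The proof borrows the coordinatewise entropy method for set disjointness [15], potential-based shaping [16], and Doob's change of measure. A bound of the same form for approximate linear programs appears in [17]. Adversaries that observe the internal state of a randomized algorithm are studied in [18].

Section II defines circulation and reward machines. Section III proves the bounds. Section IV gives examples, and Section V concludes.

*Notations:* We write $[n]=\{1,\dots,n\}$ and $\mathbb Z_3=\mathbb Z/3\mathbb Z$. The density of $D\subseteq\mathbb Z_3^d$ is $|D|/3^d$. Entropy $H$ and relative entropy $\mathrm{KL}$ use natural logarithms. Throughout, $n\ge2$.

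## II. Preliminaries

### A. Markov Decision Process and Circulation

**Definition 1.** A labeled MDP is a tuple $M=(S,A,P,s_{init},L)$ with finite state and action sets, transition probabilities $P(s'|s,a)$, an initial state, and labels $L(s,a,s')\in\Sigma=2^{[n]}$. Each state has a nonempty set of enabled actions. Elements of $[n]$ are called *colors*. A policy may be randomized and history-dependent. It is *positional* if it selects one fixed action at each state.

Color $j$ indicates membership in the $j$-th accepting set. The specification is $\bigwedge_{j=1}^n\mathbf{GF}\,j$, which says that every color occurs infinitely often. The product of an MDP and a transition-based LDGBA with $n$ accepting sets is an MDP of this form.

**Definition 2.** A *round* of a word over $\Sigma$ is an interval in which every color occurs. Let $N(w)$ be the largest number of disjoint rounds in a finite word $w$. The *circulation rate* of a policy $\pi$ is
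$$\rho(\pi)=\liminf_{t\to\infty}\frac1t\,\mathbb E^\pi[N(\sigma_1\cdots\sigma_t)],$$
where $\sigma_1,\sigma_2,\dots$ are the labels produced from $s_{init}$. Let $\rho^*(M)=\sup_\pi\rho(\pi)$.

Ending each round as early as possible attains $N(w)$. Hence $N(w)$ is the number of resets of the memory vector of [8], which accumulates colors and is cleared as soon as it contains all of them.

### B. Reward Machines

**Definition 3.** A *reward machine* is a tuple $\mathcal R=(Q,q_{init},G,\Delta,R,\Gamma)$, where $Q$ is a finite set of states and $G$ is a finite nonempty set of guesses. Given a state $q$, a guess $g$, and a label $\sigma$, the machine pays $R(q,g,\sigma)\in\mathbb R$. It discounts the future by $\Gamma(q,g,\sigma)\in[0,1)$ and draws its next state from $\Delta(\cdot|q,g,\sigma)$.

The *product* $M\otimes\mathcal R$ has states $(s,q)$ and actions $(a,g)$. The MDP moves under $a$, and the machine reads the resulting label under $g$. The return is $\mathbb E[\sum_t R_t\prod_{u<t}\Gamma_u]$. A policy is *optimal* if it maximizes the return from every state.

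The Bellman operator is a contraction. The optimal value is therefore its unique fixed point, and every positional policy that is greedy for this value is optimal.

The definition includes the reward of [8], the two discount factors of [5], and all shaping terms defined on the automaton. An $\varepsilon$-transition of an LDGBA is a guess that is merged with the next step and contributes one more discount factor.

**Definition 4.** A *reward scheme with $m$ states* is a family $(\mathcal R_\gamma)_{0<\gamma<1}$ of machines with at most $m$ states each. It is *$k$-efficient* if, for every MDP $M$, there is $\gamma^*<1$ such that
$$\rho(\pi)\ge\rho^*(M)/k$$
for all $\gamma>\gamma^*$ and all optimal positional policies $\pi$ of $M\otimes\mathcal R_\gamma$. For integers $1\le k\le n$, let $m(n,k)$ be the least $m$ for which such a scheme exists.

The order of the quantifiers is that of [8, Theorem 1]. Typically $\gamma$ is the discount factor, but every component of the machine may depend on it.

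## III. Memory Required for Fast Circulation

We begin with a construction that interpolates between the memory vector and the fixed order.

**Definition 5.** Partition $[n]$ into nonempty groups $I_1,\dots,I_k$ of size at most $\lceil n/k\rceil$. The *$k$-stage machine* has states $(i,v)$ with $v\subsetneq I_i$ and starts at $(1,\emptyset)$. On reading $\sigma$, it adds $\sigma\cap I_i$ to $v$. If this completes $I_i$, it moves to the cyclically next group with $v=\emptyset$. It pays $1$ when $I_k$ is completed and $0$ otherwise. Its discount is the constant $\gamma$.

**Proposition 1.** The $k$-stage machine is $k$-efficient. Hence $m(n,k)\le k(2^{\lceil n/k\rceil}-1)$.

*Proof:* Let $N'(w)$ be the number of payments on $w$. Payments mark the ends of disjoint rounds. Conversely, every round completes the group that is current at its beginning. Thus
$$\lfloor N(w)/k\rfloor\le N'(w)\le N(w).$$
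In a finite MDP, every positional policy that is optimal for a discount factor sufficiently close to one also maximizes the long-run average reward [1, Ch. 10]. By the left inequality, this average is at least $\rho^*(M)/k$. By the right inequality, so is the circulation rate. ∎

**Proposition 2.** We have $m(n,k)\ge n$ for every $k$, and $m(n,1)=2^n-1$.

*Proof:* Take an MDP with one state and $n$ loops labeled $\{1\},\dots,\{n\}$. If the machine has fewer than $n$ states, a positional policy on the product omits a loop and has rate zero. This proves the first claim.

For the second, consider an MDP that repeats the following cycle. Sets are emitted one color at a time, and empty labels pad each part to a fixed length.

1. It emits $1,2,\dots,n,2,\dots,n,1$.
2. It emits a uniformly random proper subset $I$ of $[n]$, and arrives at a state $s^\circ$ that does not depend on $I$.
3. It draws a uniformly random nonempty set $B$ and records it in its state.
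4. The agent chooses between emitting $B$ and a fair lottery that emits either $[n]$ or nothing.

Whatever the memory vector was before part 1, it is reset exactly twice in that part, the second time at the last letter. In the rest of the cycle, choosing $B$ gives one reset if $I\cup B=[n]$ and none otherwise. The lottery gives half a reset in expectation. Thus each wrong choice loses half a round relative to the policy that remembers $I$.

Fix a machine with $m<2^n-1$ states, a positional policy, and the machine state at the start of a cycle. Assign to each $I$ a most likely machine state at $s^\circ$. Two sets $I\not\subseteq I'$ receive the same state, and each reaches it with probability at least $1/m$. For $B=[n]\setminus I$, they require opposite choices, but the policy has the same distribution of choices in both cases. It therefore errs with probability at least $1/(m4^n)$ in every cycle, and its rate is below $\rho^*$. Proposition 1 gives the matching upper bound. ∎

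Proposition 2 exhibits only a very small loss, caused by the policy's lack of memory. We next obtain a large loss caused by the reward itself. The first step shows that an agent can omit one color for a long time while meeting the demands of a small randomized machine.

Put $d=\lfloor n/3\rfloor$ and identify $3d$ of the colors with $[d]\times\mathbb Z_3$. A vector $x\in\mathbb Z_3^d$ *contains* the colors $(i,x(i))$, $i\in[d]$.

**Lemma 1.** Let $|Q|\le m$. For $t\in[\ell]$ and $q\in Q$, let $D_t(q)\subseteq\mathbb Z_3^d$ have density at least $\delta>0$, and let $\tilde K_t(\cdot|q,x)$ be a distribution on $Q$ for each $x\in D_t(q)$.

A player first names a color in $[d]\times\mathbb Z_3$. At step $t$, the player sees $q_t$ and either quits or selects $x_t\in D_t(q_t)$ that does not contain the named color. Then $q_{t+1}$ is drawn from $\tilde K_t(\cdot|q_t,x_t)$. For every $q_1$, some randomized strategy quits during the $\ell$ steps with probability at most
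$$72\,\ell\ln(m/\delta)/d.$$

*Proof:* Consider first a reference process in which $x_t$ is drawn uniformly from $D_t(q_t)$. Let $\mu_t^i$ be the conditional law of $x_t(i)$ given $q_t$, and let $\nu_t^i$ be its conditional law given $(q_t,q_{t+1})$. Let $u$ be uniform on $\mathbb Z_3$. We have
$$H(x_t|q_t,q_{t+1})\ge H(x_t|q_t)-\ln m\ge d\ln3-\ln(m/\delta).$$
Subadditivity of entropy gives $\sum_i\mathbb E\,\mathrm{KL}(\nu_t^i\|u)\le\ln(m/\delta)$. Since $\mu_t^i=\mathbb E[\nu_t^i|q_t]$,
$$\mathbb E\,\mathrm{KL}(\nu_t^i\|u)=\mathbb E\,\mathrm{KL}(\nu_t^i\|\mu_t^i)+\mathbb E\,\mathrm{KL}(\mu_t^i\|u).$$
By Pinsker's inequality $\|p-p'\|_1^2\le2\,\mathrm{KL}(p\|p')$, some coordinate $i$ satisfies
$$\sum_{t=1}^{\ell}\mathbb E\big[\|\nu_t^i-\mu_t^i\|_1^2+\|\mu_t^i-u\|_1^2\big]\le\frac{2\ell\ln(m/\delta)}{d}.\tag{1}$$
Fix this $i$ and drop the superscript.

The player draws $J$ uniformly from $\mathbb Z_3$ and names $(i,J)$. The player maintains a distribution $p_t$ on $\mathbb Z_3$ that depends only on $q_1,\dots,q_t$, with $p_1=u$. At step $t$, the player quits if some entry of $p_t$ or $\mu_t$ exceeds $1/2$.

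Otherwise, there is a joint distribution $\kappa_t$ with marginals $p_t$ and $\mu_t$ and with zero diagonal. Indeed, by the weighted form of Hall's theorem, it suffices that every set of rows has no more mass than the columns available to it. For a single row $c$, this is $p_t(c)\le1-\mu_t(c)$. For two or more rows, all columns are available.

The player draws $y$ from $\kappa_t(J,\cdot)/p_t(J)$, and then draws $x_t$ uniformly from $\{x\in D_t(q_t):x(i)=y\}$. Since $y\ne J$, this move is legal. After seeing $q_{t+1}$, the player sets
$$p_{t+1}=\sum_{y:\,\mu_t(y)>0}\nu_t(y)\,\frac{\kappa_t(\cdot,y)}{\mu_t(y)}.\tag{2}$$

We claim that $p_t$ is the conditional law of $J$ given $q_1,\dots,q_t$. Assume this at step $t$ and condition on these states, which also determine whether the player has quit. Then $y$ has law $\mu_t$, so $x_t$ is uniform on $D_t(q_t)$. Moreover, $J$ is conditionally independent of $(x_t,q_{t+1})$ given $y$. Hence (2) is Bayes' rule, which proves the claim. This also shows that the states follow the reference process until the player quits.

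The process $(p_t)$, stopped on quitting, is therefore a martingale. Replacing $\nu_t$ by $\mu_t$ in (2) gives $p_t$, so
$$\|p_{t+1}-p_t\|_2\le\|p_{t+1}-p_t\|_1\le\|\nu_t-\mu_t\|_1.$$
Quitting at step $t$ requires $\|p_t-u\|_2>1/6$ or $\|\mu_t-u\|_1>1/6$. By orthogonality of martingale increments and Markov's inequality, the probability of quitting is at most $36$ times the left side of (1). ∎

We now construct the hard MDPs. Given $n$ and $m$, set
$$\ell=\Big\lfloor\frac{n}{2400\ln(nm)}\Big\rfloor,$$
and assume $\ell\ge1$. Then $n>1600$ and $\ell\le n$. Set
$$T=3n\ell,\qquad\beta=\frac1{8nT},\qquad\delta=\frac\beta m.$$
Since $d\ge n/4$ and $m/\delta\le24n^3m^2\le(nm)^4$, we have
$$\frac{72\,\ell\ln(m/\delta)}{d}\le\frac12.\tag{3}$$

The *piece* associated with $x\in\mathbb Z_3^d$ emits $(1,x(1)),\dots,(d,x(d))$ and then the remaining $n-3d$ colors, one per step. The *silent piece* $\bot$ has the same length and only empty labels. Writing $\mathbf 1=(1,\dots,1)$, the pieces $x$, $x+\mathbf 1$, and $x+2\cdot\mathbf 1$ together contain all colors.

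**Definition 6.** For $x\in\mathbb Z_3^d$, the MDP $M_x$ runs in *blocks*. A block starts at the initial state, called the *hub*, where the agent chooses *fast* or *slow*. This step has an empty label. Then $T$ pieces are emitted, and the MDP returns to the hub.

- After *fast*, piece $t$ is $x+t\mathbf 1$. However, before each piece, with probability $\beta$, the rest of the block becomes silent.
- After *slow*, with probability $1/n$, the block is *free*. The agent chooses all pieces.
- After *slow*, with probability $1-1/n$, the block is *restricted*. The agent names a color in $[d]\times\mathbb Z_3$ and may emit any pieces that do not contain it, including $\bot$. The name may be replaced between pieces, but at most $12n$ names may be declared in the block, counting repetitions.

The MDP $M_{\rm rnd}$ is the same, except that the nonsilent pieces after *fast* are independent and uniform.

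Pieces are generated one letter at a time. A state records the type of block, the position, whether the piece is silent, the current name, and the number of names used. In $M_{\rm rnd}$, it also records the next random letter. These MDPs thus have $O(n^5)$ states. We keep only states reachable from the hub, which makes them communicating.

**Lemma 2.** Under any policy that always chooses *slow*, at most $15n$ resets of the memory vector occur per block in expectation. Always choosing *fast* gives, in expectation, at least $n\ell/2$ disjoint rounds per block in $M_x$, and $\Omega(n\ell/\log n)$ in $M_{\rm rnd}$.

*Proof:* At most one reset occurs in an interval that omits a color. A restricted block splits into at most $12n$ such intervals, and a free block into $T$. The expected number of resets is therefore at most $12n+T/n\le15n$.

A fast block has no silent piece with probability at least $1-\beta T\ge1/2$. In $M_x$, it then contains $T/3=n\ell$ disjoint rounds. In $M_{\rm rnd}$, any $s=\lceil3\ln(2n)\rceil$ consecutive random pieces form a round with probability at least $1-n(2/3)^s\ge1/2$. ∎

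**Theorem 1.** Let $\mathcal R$ be any reward machine with at most $m$ states, and suppose $\ell\ge1$.

1. For all but a fraction $1/(8n)$ of the vectors $x$, the product $M_x\otimes\mathcal R$ has an optimal positional policy $\pi$ that always chooses *slow*. In particular, $\rho(\pi)\le30\rho^*(M_x)/\ell$.
2. The product $M_{\rm rnd}\otimes\mathcal R$ also has such a policy, and its rate is $O(\ell^{-1}\log n)\,\rho^*(M_{\rm rnd})$.

*Proof:* Let $V(q)$ be the optimal value at the hub and machine state $q$ when the action *fast* is deleted. This function is the same for all the MDPs of Definition 6. We compare the two actions over one block, using $V$ as the terminal value.

*1) Nonnegative costs.* A *guess rule* $\theta$ assigns a guess to each position of a piece and each machine state. Suppose the machine reads a piece $w\in\mathbb Z_3^d\cup\{\bot\}$ from $q$ under $\theta$. Let $r(q,w,\theta)$ be the expected discounted reward during the piece. Let $K(q'|q,w,\theta)$ be the expectation of the product of its discounts times the indicator that it ends in $q'$. We regard the missing mass of $K$ as a termination probability, and write $Kf=\sum_{q'}K(q'|q,w,\theta)f(q')$.

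Define $\Phi_{T+1}=V$ and
$$\Phi_t(q)=\max_{w,\theta}\,[\,r(q,w,\theta)+K\Phi_{t+1}\,],$$
$$c_t(q,w,\theta)=\Phi_t(q)-r(q,w,\theta)-K\Phi_{t+1}\ \ge0.$$
Suppose pieces and guess rules are selected at piece boundaries, in any manner. By telescoping, the expected return from state $q$ at the first piece equals $\Phi_1(q)$ minus the expected sum of the costs $c_t$.

The operators
$$(\mathcal C_{t,w}f)(q)=\min_\theta\,[\,c_t(q,w,\theta)+Kf\,]$$
are monotone and preserve nonnegativity. The least cost $Z_t$ of silence from piece $t$ onward satisfies
$$Z_{T+1}=0,\qquad Z_t=\mathcal C_{t,\bot}Z_{t+1}.$$
For a fast block with a known sequence $x_1,\dots,x_T$ of scheduled pieces, the least cost satisfies
$$W_{T+1}=0,\qquad W_t=\beta Z_t+(1-\beta)\,\mathcal C_{t,x_t}W_{t+1}.\tag{4}$$

*2) The cost of a fast block.* We replace the scheduled piece in (4) by a quantile. Put $U_{T+1}=0$. Given $U_{t+1}$, let $\xi_t(q)$ be the least number for which
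$$D_t(q)=\{x\in\mathbb Z_3^d:(\mathcal C_{t,x}U_{t+1})(q)\le\xi_t(q)\}$$
has density at least $\delta$, and put
$$U_t=\beta Z_t+(1-\beta)\,\xi_t.\tag{5}$$
All these functions are nonnegative and do not depend on the scheduled sequence.

Call a sequence $x_1,\dots,x_T$ *ordinary* if $(\mathcal C_{t,x_t}U_{t+1})(q)\ge\xi_t(q)$ for all $t$ and $q$. For an ordinary sequence, backward induction in (4) and (5) gives
$$W_1(q)\ge U_1(q)\quad\text{for all }q.\tag{6}$$
For fixed $t$ and $q$, the vectors that violate the condition have density less than $\delta$, by minimality of $\xi_t(q)$. Hence a random sequence with uniform marginals fails to be ordinary with probability at most
$$Tm\delta=1/(8n).\tag{7}$$
No independence is needed here.

*3) The cost of a restricted block.* For $x\in D_t(q)$, fix a guess rule attaining $(\mathcal C_{t,x}U_{t+1})(q)$. Denote its cost and kernel by $c_t(q,x)$ and $K_t(\cdot|q,x)$. With $\lambda=1/(1-\beta)$, equation (5) gives
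$$c_t(q,x)+\sum_{q'}K_t(q'|q,x)U_{t+1}(q')\le\lambda U_t(q),\tag{8}$$
$$Z_t(q)\le U_t(q)/\beta.\tag{9}$$

We would like to select pieces from $D_t(q)$ throughout the block. A small probability of failure is not sufficient, because failure might occur at rare states where $U_t$ is very large. We therefore apply Lemma 1 to a reweighted machine.

Let $\tilde K_t(\cdot|q,x)$ be the probability distribution proportional to $K_t(\cdot|q,x)U_{t+1}(\cdot)$. Choose it arbitrarily if these weights all vanish. By (8),
$$K_t(q'|q,x)\,U_{t+1}(q')\le\lambda\,U_t(q)\,\tilde K_t(q'|q,x).\tag{10}$$

The agent makes successive *attempts*. Each attempt declares a name and runs the strategy of Lemma 1 for the sets $D_t$ and the kernels $\tilde K_t$. It starts at the current position and state, and runs for $\ell$ pieces or until the block ends, unless it quits earlier. By (3), it does not quit at its first step, since that decision is deterministic.

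If $12n$ attempts do not finish the block, the agent *gives up* and remains silent, using the guesses that attain $Z_t$. The agent also gives up after any transition of $\tilde K$-probability zero. This is a legal strategy for a restricted block.

Under $\tilde K$, each attempt avoids quitting with conditional probability at least $1/2$. Any $3n$ such attempts finish the block. By Hoeffding's inequality, the probability of giving up under $\tilde K$ is at most
$$\Pr[\mathrm{Bin}(12n,1/2)<3n]\le e^{-3n/2}\le\frac{\beta}{8n}.\tag{11}$$
The last inequality uses $\beta\ge1/(24n^3)$ and $n>1600$.

Now run the same strategy on the actual machine from $q_1$, and let $Y(q_1)$ be its expected cost. Multiplying (8) by $\lambda^{-t}$, taking expectations, and summing shows that the expected cost before giving up is at most $\lambda^TU_1(q_1)$.

For the remaining cost, consider a history $h$ that ends with giving up before piece $t$ at state $q_t$. Include the agent's random choices in $h$. Let $p(h)$ and $\tilde p(h)$ be its probabilities under $K$ and $\tilde K$. The factors contributed by the agent are the same in both. Applying (10) successively along $h$ gives
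$$p(h)\,U_t(q_t)\le\lambda^{t-1}U_1(q_1)\,\tilde p(h).$$
Sum over these histories and use (9) and (11). The expected cost after giving up is at most $\lambda^TU_1(q_1)/(8n)$. Since $\lambda^T\le(1-\beta T)^{-1}$, we obtain
$$Y\le\frac{1+1/(8n)}{1-1/(8n)}\,U_1,$$
and hence
$$\Big(1-\frac1n\Big)Y\le\Big(1-\frac1{8n}\Big)U_1.\tag{12}$$

*4) Comparison at the hub.* A free block can be played at cost zero. After *slow*, the agent can therefore achieve the expected cost on the left of (12).

In $M_x$, if the sequence $(x+t\mathbf 1)_t$ is ordinary, the cost after *fast* is at least $U_1$ by (6). By (7), this holds for all but a fraction $1/(8n)$ of the vectors $x$.

In $M_{\rm rnd}$, revealing all scheduled pieces after the hub step can only help the agent. By (6), (7), and nonnegativity of costs, the cost after *fast* is still at least the right side of (12).

Thus, in both cases, the expected continuation value after *slow* is at least that after *fast*, at every machine state. Both hub transitions have the empty label, so they have the same effect on the machine. It follows that choosing *fast* at the hub, with terminal value $V$, is worth at most $V(q)$.

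Assign to the states of the fast branch their optimal finite-horizon values with terminal value $V$. Keep the optimal values of the MDP without *fast* at all other states. The resulting function satisfies the Bellman equation everywhere, so it is the optimal value. Some greedy positional policy chooses *slow* at every hub state. Lemma 2 gives the bounds on its rate. ∎

**Remark 1.** The fast policy in Theorem 1 needs no memory, so the loss is due to the reward. It is also not an artifact of breaking ties. For an ordinary sequence, the comparison of (6) and (12) is strict whenever $Z_1(q)>0$. A tie requires that the reward regard a completely silent block as no worse than any choice of pieces. Part 2 of the theorem applies even to a machine designed with full knowledge of $M_{\rm rnd}$.

**Theorem 2.** There is an absolute constant $c>0$ such that, for all integers $1\le k\le n$,
$$\max\{n,\,2^{cn/k}\}\le m(n,k)\le k\,(2^{\lceil n/k\rceil}-1).$$
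In particular, $\log m(n,k)=\Theta(n/k+\log n)$. The upper bound is exact for $k=1$ and for $k=n$.

*Proof:* By Propositions 1 and 2, only the exponential lower bound remains. Take a $k$-efficient scheme with $m\ge n$ states, and define $\ell$ as above. We claim that $\ell\le30k$.

This is immediate if $\ell=0$. Otherwise, choose $\gamma$ above the thresholds of all the finitely many MDPs $M_x$. Theorem 1, applied to $\mathcal R_\gamma$, gives an $x$ and an optimal positional policy $\pi$ such that
$$0<\rho^*(M_x)/k\le\rho(\pi)\le30\rho^*(M_x)/\ell.$$
This proves the claim. Consequently $n/(2400\ln(nm))<31k$. Since $\ln(nm)\le2\ln m$, we obtain $\ln m>n/(148800\,k)$. ∎

Theorem 2 says that every scheme of size polynomial in $n$ loses a factor $\Omega(n/\log n)$. Groups of about $\log_2 n$ colors attain this order. At polynomial size, shaping, guessing, and randomization together can improve on the factor $n$ guaranteed by the fixed order by only a logarithm.

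## IV. Example

We illustrate the results with three rewards.

*1) The fixed order.* Let $n\ge3$, and consider two deterministic loops through a common state. The short loop emits $n,n-1,\dots,1$ in $n$ steps. The long loop emits $1,2,\dots,n$ and is padded with empty labels to $n^2-n-1$ steps. The optimal rate is $1/n$.

The fixed-order machine is the $n$-stage machine with $I_j=\{j\}$, and its state is the awaited color. The short loop sends $j<n$ to $j+1$ without payment, and sends $n$ to $2$ with one payment. The long loop sends every state to $1$ with one payment. Each simple cycle of this graph earns one payment, and the shortest consists of the long loop alone. For $\gamma$ close to one, optimal policies eventually use only that loop and lose a factor $n-1-1/n$. Reversing the order repairs this example, but Theorem 2 shows that no small machine repairs all examples.

*2) The memory vector.* The reward of [8] pays a fixed amount whenever a transition adds at least one color to the vector. If labels contain at most one color, it pays exactly $n$ times per round. The proof of Proposition 1 then shows that it yields optimal circulation. All our lower bounds use only such labels, so its size is minimal for this class of MDPs.

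For overlapping accepting sets, the payment should be made at the reset, as in Definition 5. To see why, take one state with loops labeled $\{1\},\dots,\{n\}$ and $[n]$. Under the reward of [8], cycling through the singletons earns a payment at every step and is optimal. Yet it is $n$ times slower than repeating the last loop.

*3) A secret audit.* Consider a machine that draws a uniform color and waits for it. The agent may use a guess to claim that a round is complete. The machine then pays $1$ if its color has occurred since the previous claim and $-n$ otherwise, and draws a new color. This needs $n+1$ states. The use of payments to elicit truthful claims is in the spirit of rational proofs [19].

Suppose the machine state is hidden from the agent. Any claim after the first, made with $z$ colors missing, has expected reward $1-z/n-z$. This is negative for $z\ge1$. The average reward is therefore at most the circulation rate, with equality when claims are made exactly at resets. Every history-dependent policy that maximizes the average reward circulates optimally.

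However, this reward is not Markovian in what the agent observes. Once the machine state is included in a product MDP, Theorem 1 applies to it. The exponential cost thus comes from requiring a reward that is Markovian in an observed automaton state.

## V. Conclusion

A reward that reads only labels and guarantees circulation within a factor $k$ of the optimum on the product MDP needs $\Theta(n/k+\log n)$ bits. The memory vector of Oura, Sakakibara, and Ushio is exactly minimal for optimal circulation. Splitting it into $k$ stages uses the optimal number of bits up to a constant factor.

We have not optimized that constant, and its true value remains open. The results concern the policies to which learning converges and do not bound the number of samples needed. Machines that also read the states and actions of the MDP are another subject for future work.
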